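# Extremal attractors of hierarchical Archimax copulas and of products of heavy-tailed vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Archimax copulas combine a stable tail dependence function with a tree of frailties. Their extremal behavior was left as an open question by Chatelain, Perreault, Fougères and Nešlehová. Assuming the usual nesting condition and regular variation of the generators at the origin with positive indices, we give a necessary and sufficient condition for an extreme-value attractor to exist, and we compute the attractor. The tree and the stable tail dependence function are arbitrary. Regular variation alone is not enough: when frailties have index one and infinite mean, a second condition is needed on their slowly varying parts, and a new family of attractors appears. We also determine the joint tails of the componentwise product of any two independent positive vectors in Fréchet domains of attraction, without moment conditions. The closure theorem of Embrechts and Goldie fails for such vectors. The product of two comonotone vectors can have any attractor, or none.

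## 1. Introduction

An Archimax copula (Capéraà, Fougères and Genest, 2000; Charpentier et al., 2014) perturbs an extreme-value copula by a single random scale. It is useful for data that are not yet extreme because its attractor is known as soon as the generator varies regularly. One scale is too restrictive for many variables, and two extensions use several. The hierarchical Archimax copulas of Hofert, Huser and Prasad (2018) arrange the scales on a tree. The clustered Archimax copulas of Chatelain et al. (2022) attach dependent scales to groups that are otherwise independent. Both are copulas of a vector

$$\boldsymbol Z=(A_1B_1,\dots,A_dB_d),\tag{1.1}$$

where $\boldsymbol A$ and $\boldsymbol B$ are independent.

The usual tool for (1.1) is the lemma of Breiman (1965), which requires one factor to dominate the other; see Basrak, Davis and Mikosch (2002) and Belzile and Nešlehová (2017). Chatelain et al. (2022) used it to find the attractor of the clustered model. They conjectured that the boundary case, in which neither factor dominates, brings nothing new in that model. They also asked for the attractor of the hierarchical model. That problem is harder, because the groups remain dependent given the scales, so both factors can carry extremal dependence at once.

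Theorem 4.1 answers this question for generators that vary regularly with positive indices. It gives a necessary and sufficient condition for the attractor to exist, together with a formula for it. The boundary case turns out to be decisive. There, the attractor depends on how the slowly varying parts of the generators grow relative to one another, and it may fail to exist.

The same phenomenon occurs for general products. Theorem 4.2 gives the joint tails of (1.1) when both factors are in Fréchet domains of attraction, with no moment condition and no comparability of the margins. If the indices of the two factors agree in each coordinate and the corresponding moments are infinite, the tail dependence of $\boldsymbol Z$ is composed of that of $\boldsymbol A$, that of $\boldsymbol B$, and a third part determined by the margins alone. This third part can be arbitrary (Proposition 4.1). The theorem and the conjecture of Chatelain et al. follow as special cases.

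Section 2 collects background and Section 3 describes the hierarchical model. Section 4 states the results, Section 5 gives examples, and Section 6 discusses related work. The proofs are in Appendix A.

## 2. Preliminaries

A stable tail dependence function (stdf) is a function $\ell(\boldsymbol x)=\mathrm E(\max_j x_jW_j)$ on $[0,\infty)^d$, where the $W_j$ are nonnegative with unit mean. For nonempty $I\subseteq\{1,\dots,d\}$, its *tail function* is $\Lambda_I(\boldsymbol x)=\mathrm E(\min_{j\in I}x_jW_j)$. Inclusion–exclusion gives

$$\ell=\sum_{I\ne\emptyset}(-1)^{|I|+1}\Lambda_I.\tag{2.1}$$

Each $\Lambda_I$ is nondecreasing, Lipschitz, homogeneous of order one and at most $\min_{j\in I}x_j$. It either vanishes identically or is positive on $(0,\infty)^d$.

For $\boldsymbol U$ distributed according to a copula $C$, put

$$\Lambda^n_I(\boldsymbol x)=n\Pr(U_j>1-x_j/n,\ j\in I).$$

Throughout, $n\to\infty$ through real values and $\boldsymbol x\in(0,\infty)^d$. The copula $C$ *has an attractor* if $C^n(\boldsymbol u^{1/n})$ converges for all $\boldsymbol u$. This holds if and only if every $\Lambda_I^n$ converges pointwise. The convergence is then uniform on bounded sets, and the limits are the tail functions of the stdf of the attractor (de Haan and Ferreira, 2006, Chapter 6).

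We write $k\in\mathcal R_\kappa$ if $k(ut)/k(t)\to u^\kappa$ as $t\to\infty$ for all $u>0$, where $\kappa\in\mathbb R$. In that case $\log k(t)/\log t\to\kappa$. A nondecreasing $k$ is *rapidly varying* if $k(ut)/k(t)\to0$ for all $u\in(0,1)$, and then $\log k(t)/\log t\to\infty$. We use four classical results, in which all random variables are nonnegative.

- **(F1)** If $k$ is positive and continuous and $k(t)^{-1}\int_0^t k(y)\,dy/y\to1/\kappa\in(0,\infty)$, then $k\in\mathcal R_\kappa$ (Bingham, Goldie and Teugels, 1987, Theorem 1.6.1).
- **(F2)** If $V$ has Laplace transform $\psi$ and $1-\psi(1/\cdot)\in\mathcal R_{-\alpha}$ with $0<\alpha<1$, then $\Pr(V>t)\sim\{1-\psi(1/t)\}/\Gamma(1-\alpha)$ (ibid., Corollary 8.1.7).
- **(F3)** If $A$ and $B$ are independent, $\Pr(A>\cdot)\in\mathcal R_{-1}$, and $B$ has a finite moment of order greater than one, then $\Pr(AB>t)/\Pr(A>t)\to\mathrm EB$ (Breiman, 1965).
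- **(F4)** If $A$ and $B$ are independent with survival functions in $\mathcal R_{-1}$, then the survival function of $AB$ is in $\mathcal R_{-1}$ (Embrechts and Goldie, 1980).

## 3. Model specification and notation

Let $\mathcal T$ be a finite tree with root $o$. The parent of a node $v\neq o$ is $v^-$. We write $a\preceq v$ if $a$ equals $v$ or is an ancestor of $v$. Each node carries a generator $\psi_v$, which is the Laplace transform of a random variable with values in $(0,\infty)$. Its inverse is $\phi_v$. We impose the usual *nesting condition* (McNeil, 2008): for $v\ne o$, the function $g_v=\phi_{v^-}\circ\psi_v$ has a completely monotone derivative. Each variable $j\in\{1,\dots,d\}$ is attached to a node $v(j)$, and a node may carry any number of variables.

**Definition 3.1** (Hofert, Huser and Prasad, 2018). Let $\ell$ be a $d$-variate stdf. The *hierarchical Archimax copula* is the distribution function $C$ of

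$$U_j=\psi_{v(j)}\big(X_j/V_{v(j)}\big),\qquad j=1,\dots,d,$$

where:

1. $V_o$ has Laplace transform $\psi_o$.
2. The other frailties are drawn generation by generation, independently given the earlier generations, with $V_v$ having conditional Laplace transform $\exp\{-V_{v^-}g_v(\cdot)\}$.
3. $\boldsymbol X$ is independent of the frailties and has survival function $e^{-\ell}$.

Where a node is expected, $j$ stands for $v(j)$, as in $V_j$ or $j\succeq a$. The lowest common ancestor of the nodes of the variables in $I$ is $c(I)$. For each $j\in I$ there is an $i\in I$ with $c(\{i,j\})=c(I)$. The functions $\Lambda_I$ are the tail functions of $\ell$, and arguments of $\ell$ that are not displayed are zero.

For $a\preceq v$, the function $G_{av}=\phi_a\circ\psi_v$ is a composition of functions $g_w$. It is therefore concave, and

$$\mathrm E(e^{-sV_v}\mid V_a)=\exp\{-V_aG_{av}(s)\}.\tag{3.1}$$

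In particular, $V_v$ has Laplace transform $\psi_v$. For $t>1$, define

$$\varepsilon_v(t)=\phi_v(1-1/t),\qquad L_v(t)=\frac1{t\,\varepsilon_v(t)}.$$

Since $L_v(t)=\{1-\psi_v(s)\}/s$ at $s=\varepsilon_v(t)$, the function $L_v$ increases continuously and strictly from $0$ to $\mathrm EV_v\le\infty$. Moreover, $G_{av}(\varepsilon_v)=\varepsilon_a$. By concavity,

$$L_v/L_a=G_{av}(\varepsilon_v)/\varepsilon_v\quad\text{is nondecreasing whenever }a\preceq v.\tag{3.2}$$

## 4. Extremal properties

### 4.1. Hierarchical Archimax copulas

We ask of each generator the condition under which Charpentier et al. (2014) found the attractor of an Archimax copula.

**Assumption 4.1.** For each node $v$, $1-\psi_v(1/\cdot)\in\mathcal R_{-\alpha_v}$ for some $\alpha_v\in(0,1]$.

Following the numbering of Chatelain et al. (2022), split the nodes into

$$\mathcal D_1=\{v:\alpha_v<1\},\qquad \mathcal D_2=\{v:\mathrm EV_v<\infty\},\qquad \mathcal D_3=\{v:\alpha_v=1,\ \mathrm EV_v=\infty\}.$$

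We have $L_v\in\mathcal R_{1/\alpha_v-1}$. By (3.2), $\alpha_v$ cannot increase away from the root, and a branch meets the classes in the order $\mathcal D_2,\mathcal D_3,\mathcal D_1$, possibly skipping some.

*Notation for $\mathcal D_1$.* Let $\mathcal D_1^\circ$ consist of the nodes of $\mathcal D_1$ that have no parent in $\mathcal D_1$. Set $S_r=1$ for $r\in\mathcal D_1^\circ$. For the other $v\in\mathcal D_1$, put $\beta_v=\alpha_v/\alpha_{v^-}$ and $S_v=S_{v^-}^{1/\beta_v}\zeta_v$. Here the $\zeta_v$ are independent of each other and of $\boldsymbol X$, with Laplace transforms $\exp(-s^{\beta_v})$.

*Notation for $\mathcal D_3$.* For $a\preceq v$ in $\mathcal D_3$, let $K_{av}=L_v\circ L_a^{-1}$ on $(0,\infty)$. Fix any sequence $t_m\to\infty$ along which

$$\rho_v=\lim_{m\to\infty}\frac{\log L_{v^-}(t_m)}{\log L_v(t_m)}$$

exists for all $v$ with $v,v^-\in\mathcal D_3$. By (3.2), such sequences exist and $\rho_v\in[0,1]$. Put $\rho_v=0$ for the other nodes of $\mathcal D_3$. Finally, let $\rho_{av}=\prod_{a\prec w\preceq v}\rho_w$, with $\rho_{aa}=1$, and read $u^{1/0}$ as $0$ for $u<1$.

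**Theorem 4.1.** *Let $C$ be a hierarchical Archimax copula that satisfies Assumption 4.1. Then $C$ has an attractor if and only if the following condition holds.*

> **(C)** *Whenever $i\ne j$, $\Lambda_{\{i,j\}}\not\equiv0$, and the nodes $v(i)$, $v(j)$ and $c=c(\{i,j\})$ lie in $\mathcal D_3$, either $K_{ci}$ and $K_{cj}$ are both regularly varying, or $K_{ci}K_{cj}$ is rapidly varying.*

*In that case, the stdf of the attractor is*

$$
\begin{aligned}
\ell^*(\boldsymbol x)={}&\sum_{r\in\mathcal D_1^\circ}\frac1{\Gamma(1-\alpha_r)}\,\mathrm E\Big\{\max_{j\succeq r}x_j\Big(\frac{S_j}{X_j}\Big)^{\alpha_j}\Big\}
+\mathrm E\,\ell\Big\{\Big(\frac{x_jV_j}{\mathrm EV_j}\Big)_{j\in\mathcal D_2}\Big\}\\
&+\sum_{a\in\mathcal D_3}(1-\rho_a)\int_0^1\ell\Big\{\big(x_ju^{1/\rho_{aj}}\big)_{j\in\mathcal D_3,\ j\succeq a}\Big\}\frac{du}u ,
\end{aligned}\tag{4.1}
$$

*where an empty maximum is zero.*

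**Corollary 4.1.** *Under Assumption 4.1, $C$ has an attractor if and only if each of its bivariate margins has one. This is always the case when $\mathcal D_3=\emptyset$.*

**Remark 4.1.** Suppose that $\ell=\sum_v\ell_v$, where $\ell_v$ involves only the variables attached to $v$, as in the clustered model. Then (C) holds trivially, and the last two terms of (4.1) reduce to $\sum_{v\in\mathcal D_2\cup\mathcal D_3}\ell_v$. For general $\ell$, the three classes retain different information about the frailties. The attractor depends on their indices in $\mathcal D_1$, on their joint law in $\mathcal D_2$, and on the relative growth of the slowly varying functions $L_v$ in $\mathcal D_3$.

### 4.2. Products of independent vectors

We now turn to (1.1). Write $A_j=a_j(P_j)$ and $B_j=b_j(Q_j)$, where $a_j,b_j:(0,1)\to(0,\infty)$ are nonincreasing, and $\boldsymbol P$ and $\boldsymbol Q$ are independent vectors with uniform margins.

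**Assumption 4.2.**

1. The copulas of $1-\boldsymbol P$ and $1-\boldsymbol Q$ have attractors, with stdfs $\mathrm E(\max_jx_jW_j)$ and $\mathrm E(\max_jx_jW'_j)$. We take $\boldsymbol W,\boldsymbol W',\boldsymbol P,\boldsymbol Q$ independent.
2. For every $j$, each of $A_j$ and $B_j$ has either a survival function in $\mathcal R_{-1}$ or a finite moment of order greater than one, and at least one of them is of the first kind.

Raising $A_j$ and $B_j$ to a common positive power changes no copula. The assumption therefore covers any two independent positive vectors in maximum domains of attraction with Fréchet margins, whatever their indices.

By (F3) and (F4), $\Pr(Z_j>\cdot)\in\mathcal R_{-1}$. Choose $z_j=z_j(n)$ with $n\Pr(Z_j>z_j)\to1$. Then $\boldsymbol Z$ is in a maximum domain of attraction if and only if all the functions

$$T^n_I(\boldsymbol x)=n\Pr(x_jZ_j>z_j,\ j\in I)$$

converge. The following quantities depend only on $n$, $\delta\in(0,1)$ and the margins:

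$$p_j=n\Pr(A_j>z_j)\,\mathbf 1(\mathrm EB_j<\infty),\qquad q_j=n\Pr(B_j>z_j)\,\mathbf 1(\mathrm EA_j<\infty),$$

$$f_j(u)=n\Pr\{a_j(u)B_j>z_j\},\qquad f_j^\delta(u)=\min\{f_j(u),n\delta\}\,\mathbf 1(u\le\delta).$$

Up to a factor tending to one, $f_j$ is the density of $P_j$ given $Z_j>z_j$. It describes how an extreme value of $Z_j$ is shared between the two factors. Call a quantity $e(n,\delta)$ *negligible* if $\lim_{\delta\downarrow0}\limsup_{n\to\infty}|e(n,\delta)|=0$.

**Theorem 4.2.** *Under Assumption 4.2, for every $I$ and $\boldsymbol x$, the difference between $T_I^n(\boldsymbol x)$ and*

$$\mathrm E\Big(\min_{j\in I}x_jp_jB_jW_j\Big)+\mathrm E\Big(\min_{j\in I}x_jq_jA_jW'_j\Big)+\int_0^1\mathrm E\Big\{\min_{j\in I}x_jW_jW_j'f_j^\delta(u)\Big\}du\tag{4.2}$$

*is negligible.*

The three terms correspond to only $\boldsymbol A$ being large, only $\boldsymbol B$ being large, and both being large. In the boundary case, the last term is the only one left.

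**Corollary 4.2.** *Suppose also that $\mathrm EA_j=\mathrm EB_j=\infty$ for all $j$. Then*

$$T_I^n(\boldsymbol x)=\int_0^1\mathrm E\Big\{\min_{j\in I}x_jW_jW_j'f_j(u)\Big\}du+o(1).\tag{4.3}$$

*Moreover, $\boldsymbol Z$ is in a maximum domain of attraction if and only if $\int_0^1\prod_{j\in I}f_j(u)^{s_j}du$ converges for every $I$ such that neither $\min_{j\in I}W_j$ nor $\min_{j\in I}W_j'$ vanishes almost surely, and for all positive $(s_j)_{j\in I}$ with sum one.*

Hence, in the setting of the corollary, asymptotic independence in either factor passes to the product. Asymptotic dependence need not, and (F4) does not extend to multivariate domains of attraction.

**Proposition 4.1.** *Let $d\ge2$ and let $\ell$ be any $d$-variate stdf. There are independent vectors $\boldsymbol A$ and $\boldsymbol B$, each comonotone with marginal survival functions in $\mathcal R_{-1}$, such that the attractor of $\boldsymbol Z$ has stdf $\ell$. There are also such vectors for which $\boldsymbol Z$ is in no maximum domain of attraction.*

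## 5. Insights into modeling

**Example 5.1** (Clayton generators). Let $\psi_v(s)=(1+s)^{-1/\theta_v}$, with $\theta_v>0$ nondecreasing along branches. All nodes are in $\mathcal D_2$, and $\ell^*(\boldsymbol x)=\mathrm E\,\ell\{(\theta_jV_jx_j)_j\}$. Two variables are asymptotically dependent exactly when they are dependent under $\ell$. In the clustered model, by contrast, Clayton generators force asymptotic independence between clusters.

**Example 5.2** (Joe and Gumbel generators). Take nested Joe or nested Gumbel generators with $\theta_o>1$. Then $\alpha_v=1/\theta_v$, and only the first term of (4.1) remains. All pairs are asymptotically dependent, whatever $\ell$ is. When $\ell$ is the sum of its arguments, the attractor is the nested logistic model of Tawn (1990).

**Example 5.3** (Boundary generators). Let $m$ be locally Lipschitz and equal to one on $(-\infty,1]$, with $ym'(y)/m(y)$ nonnegative and bounded for $y>1$. The function

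$$g_m(s)=s+\int_1^\infty\frac{s}{1+se^y}\,m'(y)\,dy$$

has a completely monotone derivative. By Fubini's theorem and dominated convergence, as $s\downarrow0$,

$$\frac{g_m(s)}s=\int_{\mathbb R}m\{\log(1/s)+y\}\frac{e^y}{(1+e^y)^2}\,dy\sim m\{\log(1/s)\}.$$

Choose such a function $m_v$ for each node, with $m_o(y)=y$ for $y\ge1$. Set $\psi_o=\exp(-g_{m_o})$ and $\psi_v=\psi_{v^-}\circ g_{m_v}$. All nodes are then in $\mathcal D_3$, and $L_v(t)\sim\prod_{w\preceq v}m_w(\log t)$.

If the $m_v$ are powers on $[1,\infty)$, then (C) holds, and the $\rho_v$ with $v\ne o$ can take any values in $(0,1]$. For $\ell=\max$, the upper tail dependence coefficient of a pair is $\min(\rho_{ci},\rho_{cj})$, where $c=c(\{i,j\})$. It is determined by logarithmic factors alone.

Now take a root and one child $v$, each carrying one variable, and let $m_v(y)=ye^{\sin\log y}$ for $y\geq1$. Then $K_{oo}(y)=y$ and $K_{ov}(y)\sim y^2e^{\sin\log y}$. Unless $\ell(x_1,x_2)=x_1+x_2$, condition (C) fails. This copula satisfies Assumption 4.1 but has no attractor.

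**Example 5.4** (Log-gamma margins). In Corollary 4.2, let $\log A_j$ and $\log B_j$ be gamma distributed with unit rate and shapes $\gamma_j$ and $\gamma_j'$. Then $z_j\sim n(\log n)^{\gamma_j+\gamma_j'-1}/\Gamma(\gamma_j+\gamma_j')$. After the change of variable $u=n^{-y}$, the density $f_j$ converges pointwise on $(0,1)$ to the $\mathrm{Beta}(\gamma_j,\gamma_j')$ density $\pi_j$. By Scheffé's lemma, the attractor of $\boldsymbol Z$ has stdf

$$\int_0^1\mathrm E\big\{\max_jx_jW_jW_j'\pi_j(y)\big\}\,dy.$$

**Example 5.5** (Clustered Archimax copulas). In the model of Chatelain et al. (2022), $A_j$ is a reciprocal radial variable shared by a cluster, and $\boldsymbol A$ is assumed to be in a domain of attraction. The blocks of $\boldsymbol B$ are independent, with limiting stdfs $\ell_k$ and marginal tails asymptotically proportional to $1/t$. Call a cluster heavy if $A_j$ has tail index below one, and raise both of its factors to that power.

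In a heavy cluster, $p_j\to1/\mathrm EB_j$ by (F3), while $q_j$ and $\int f_j^\delta$ are negligible. In the other clusters, $p_j=0$. Thus the first term of (4.2) tends to $\mathrm E(\min_{j\in I}x_jW_jB_j/\mathrm EB_j)$ if $I$ meets only heavy clusters, and it vanishes otherwise.

The other two terms vanish if $I$ meets two clusters. If $I$ lies within one cluster that is not heavy, their sum is a multiple of the tail function of $\ell_k$, and the case $|I|=1$ shows that the multiple tends to one. This gives Theorem 4.1 of Chatelain et al., as well as their Conjecture C.1, which allows $A_j$ to have index one and infinite mean.

## 6. Discussion

Several earlier results are close to ours. For a tree with one node, (4.1) is the attractor found by Charpentier et al. (2014). Its first term is the analogue of the term that Chatelain et al. (2022) obtained for heavy clusters. Charpentier and Segers (2009) singled out generators of class $\mathcal D_3$ for Archimedean copulas, where they affect only the rate of approach to independence. Koike, Hofert and Tsunekawa (2026) study the lower tails of Archimax and nested Archimedean copulas.

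Engelke, Opitz and Wadsworth (2019) analyze bivariate vectors with a common scale, including cases with equal indices. Dyszewski and Mikosch (2020) treat homogeneous maps of independent vectors that are regularly varying with respect to a norm, also allowing equal indices, and their work is the nearest to Theorem 4.2. In their setting, all coordinates of a factor share one normalization. Copulas require a separate normalization for each coordinate, which is what brings in the distinct densities $f_j$. The operation that takes $\boldsymbol W$ and $\boldsymbol W'$ to $(W_jW_j')_j$ is the multiplication of D-norms (Falk, 2019). The integrals in Corollary 4.2 are Hellinger transforms, and we use them as in Le Cam (1986).

Theorem 4.1 is confined to Assumption 4.1, so it does not cover generators of index zero. Theorem 4.2 requires at least one regularly varying factor in each coordinate. Neither result describes the finer joint tail behavior of asymptotically independent variables.

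## Appendix A: Proofs of Section 4

### A.1. Auxiliary results

Assumption 4.1 is in force in Sections A.1 and A.2. Put

$$Y_v=V_v\,\varepsilon_v(n),\qquad D_v=n(1-e^{-Y_v}).$$

By (3.1) and $G_{av}(\varepsilon_v)=\varepsilon_a$, the variables $D_v$ form a martingale along each branch:

$$\mathrm ED_v=1,\qquad \mathrm E(D_v\mid V_a)=D_a\quad(a\preceq v),\qquad D_v\le V_v/L_v(n).\tag{A.1}$$

If $c=c(\{i,j\})$, then $V_i$ and $V_j$ are conditionally independent given $V_c$. Regular variation gives

$$n\,\mathrm E\{(1-e^{-Y_v})^2\}=2-n[1-\psi_v\{2\varepsilon_v(n)\}]\to2-2^{\alpha_v}.\tag{A.2}$$

Since $1-e^{-y}\le2\delta(1-e^{-y/\delta})$ for $0\le y\le\delta$, we also have

$$\limsup_{n\to\infty}\mathrm E(D_v;\,Y_v\le\delta)\le2\delta^{1-\alpha_v}.\tag{A.3}$$

The event $\{U_j>1-x_j/n\}$ equals $\{X_j<V_j\varepsilon_j(n/x_j)\}$. It either contains or is contained in $\{X_j<x_j^{1/\alpha_j}Y_j\}$, and both events have probability $x_j/n+o(1/n)$. With $F_I(\boldsymbol y)=\Pr(X_j<y_j,\ j\in I)$, it follows that

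$$\Lambda_I^n(\boldsymbol x)=n\,\mathrm E F_I\{(x_j^{1/\alpha_j}Y_j)_j\}+o(1).\tag{A.4}$$

**Lemma A.1.** *If some $j\in I$ is in a different class from $c=c(I)$, then $\Lambda^n_I\to0$.*

*Proof.* Choose $i\in I$ with $c(\{i,j\})=c$. By monotonicity and rescaling of $n$, it suffices to show that $\Lambda^n_{\{i,j\}}(1,1)\to0$. Conditioning on the frailties, and then using conditional independence, Jensen's inequality and (A.1), we obtain

$$\Lambda^n_{\{i,j\}}(1,1)\le\mathrm E\min(D_i,D_j)\le\mathrm E\sqrt{D_iD_j}\le\mathrm E\sqrt{D_cD_j}.$$

For any event $H$, the Cauchy–Schwarz inequality bounds the last expectation by

$$\{\mathrm E(D_j;H)\}^{1/2}+\{\mathrm E(D_c;H^{\mathsf c})\}^{1/2}.$$

If $c\in\mathcal D_2$, then $\mathrm EV_j=\infty$. By (A.1), $D_j\to0$ almost surely, and $D_c\le V_c/L_c(2)$ for $n\ge2$. With $H=\{D_j\le1\}$, both terms tend to zero by dominated convergence.

Otherwise $c\in\mathcal D_3$ and $j\in\mathcal D_1$. Take $H=\{Y_j\le\delta\}$. By (A.1) and (A.2),

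$$\mathrm E(D_c;H^{\mathsf c})\le\frac{\mathrm E(D_cD_j)}{n(1-e^{-\delta})}=\frac{\mathrm E(D_c^2)}{n(1-e^{-\delta})}\to0.$$

Apply (A.3) to the other term and let $\delta\downarrow0$. ∎

**Lemma A.2.** *If $r\in\mathcal D_1^\circ$ and $r\preceq c(I)$, then*

$$\Lambda_I^n(\boldsymbol x)\to\frac1{\Gamma(1-\alpha_r)}\,\mathrm E\Big\{\min_{j\in I}x_j(S_j/X_j)^{\alpha_j}\Big\}.$$

*Proof.* Let $\mu_n=n\Pr(Y_r\in\cdot)$. By (F2), $\mu_n(y,\infty)\to\mu(y,\infty):=y^{-\alpha_r}/\Gamma(1-\alpha_r)$ for $y>0$.

For $v\succ r$, the Laplace transform of $Y_v$ given $Y_{v^-}=y$ is $\exp\{-yg_{v,n}(s)\}$, where

$$g_{v,n}(s)=g_v\{s\varepsilon_v(n)\}/g_v\{\varepsilon_v(n)\}\to s^{\beta_v}$$

uniformly on bounded sets. The joint Laplace exponent of $(Y_v)_{v\succeq r}$ given $Y_r$ is obtained from the $g_{v,n}$ by finitely many sums and compositions. Hence, given $Y_r=y_n\to y>0$, this vector converges in law to $(y^{\alpha_r/\alpha_v}S_v)_{v\succeq r}$.

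Let $\varphi_n(y)=\mathrm E[F_I\{(x_j^{1/\alpha_j}Y_j)_j\}\mid Y_r=y]$. As $F_I$ is bounded and continuous,

$$\varphi_n(y_n)\to\varphi(y)=\Pr\Big\{y^{-\alpha_r}<\min_{j\in I}x_j(S_j/X_j)^{\alpha_j}\Big\}.$$

Therefore $\int_{(\delta,\infty)}\varphi_n\,d\mu_n\to\int_{(\delta,\infty)}\varphi\,d\mu$ for all $\delta>0$. For any $j\in I$, (A.1) gives $\varphi_n(y)\le\max(1,x_j^{1/\alpha_j})(1-e^{-y})$. The integral over $(0,\delta]$ is thus negligible by (A.3). By (A.4), $\Lambda_I^n(\boldsymbol x)\to\int\varphi\,d\mu$, which is the stated limit. ∎

**Lemma A.3.** *If $\alpha_j=1$ for all $j\in I$, then $\Lambda_I^n(\boldsymbol x)=\mathrm E\Lambda_I\{(x_jD_j)_j\}+o(1)$. If all $j\in I$ lie in $\mathcal D_2$, then $\Lambda_I^n(\boldsymbol x)\to\mathrm E\Lambda_I\{(x_jV_j/\mathrm EV_j)_j\}$.*

*Proof.* With sums over nonempty $J\subseteq I$,

$$F_I(\boldsymbol y)=\sum_J(-1)^{|J|+1}\{1-e^{-\ell(\boldsymbol y_J)}\},\qquad\Lambda_I(\boldsymbol y)=\sum_J(-1)^{|J|+1}\ell(\boldsymbol y_J).$$

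For fixed $\boldsymbol x$, there is consequently a constant $M$ such that, for all $\boldsymbol y\ge0$,

$$\big|F_I\{(x_jy_j)_j\}-\Lambda_I\{(x_j(1-e^{-y_j}))_j\}\big|\le M\sum_{j\in I}(1-e^{-y_j})^2.$$

This follows from Taylor's formula when $\max_{j\in I}y_j\le1$, and from boundedness of the left side otherwise. The first claim now follows from (A.2), (A.4) and homogeneity. For $j\in\mathcal D_2$, dominated convergence gives $D_j\to V_j/\mathrm EV_j$ in $L^1$, which proves the second. ∎

The next result is the main step. It does not require (C).

**Proposition A.1.** *Suppose that $c=c(I)$ and all $j\in I$ lie in $\mathcal D_3$. Put $N=L_c(n)$ and*

$$r_j(u)=\frac{K_{cj}(uN)}{u\,K_{cj}(N)}.$$

*Then $r_j$ is nondecreasing, $r_j(1)=1$, and*

$$\Lambda_I^n(\boldsymbol x)=\int_0^1\Lambda_I\{(x_jr_j(u))_j\}\,du+o(1).\tag{A.5}$$

*Proof.* Monotonicity follows from (3.2). Let $\Pr^*$ be the probability measure with density $D_c$, and let $\mathrm E^*$ be its expectation. This change of measure leaves conditional laws given $V_c$ unchanged. By Lemma A.3,

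$$\Lambda_I^n(\boldsymbol x)=\mathrm E^*\Lambda_I\{(x_jD_j/D_c)_j\}+o(1).\tag{A.6}$$

Define $\tau$ by $\varepsilon_c(\tau)=1/V_c$, and set $\Theta=L_c(\tau)/N$.

*Step 1: under $\Pr^*$, $\Theta$ is asymptotically uniform on $(0,1)$.* The quantity $|y\mathbf 1(y\le1)-(1-e^{-y})|$ is at most a constant times $(1-e^{-y})^2$. So (A.2) yields

$$\mathrm E\{V_c;\ V_c\varepsilon_c(t)\le1\}\sim L_c(t),\qquad t\to\infty.$$

Fix $u\in(0,1)$ and let $t=L_c^{-1}(uN)$. Since $L_c$ is increasing, unbounded and slowly varying, $t\to\infty$ and $t/n\to0$. On the event $\{\Theta\le u\}=\{V_c\varepsilon_c(t)\le1\}$ we have $Y_c\le ut/n$, and hence $D_c\sim V_c/N$ uniformly. Thus $\Pr^*(\Theta\le u)\sim L_c(t)/N=u$. By Pólya's theorem, the distribution functions converge uniformly.

*Step 2: $D_j/D_c-r_j(\Theta\wedge1)\to0$ in $\Pr^*$-probability.* Put $\xi_j=V_j\varepsilon_j(\tau)$. The function $G_{cj}$ is regularly varying at zero with index one. By (3.1), as $t\to\infty$,

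$$\mathrm E(e^{-s\xi_j}\mid\tau=t)=\exp\Big[-\frac{G_{cj}\{s\varepsilon_j(t)\}}{G_{cj}\{\varepsilon_j(t)\}}\Big]\to e^{-s}.$$

Step 1 shows that $\tau\to\infty$ in $\Pr^*$-probability, so $\xi_j\to1$ in $\Pr^*$-probability. Also, $\mathrm E^*(1-e^{-Y_c})\to0$ by (A.2), so $Y_c\to0$ in $\Pr^*$-probability. The definitions give $Y_j=\xi_jr_j(\Theta)Y_c$, and $r_j(\Theta)\le1$ with probability tending to one. The claim follows because $D_j/D_c=(1-e^{-Y_j})/(1-e^{-Y_c})$.

*Step 3: uniform integrability.* The individual ratios $D_j/D_c$ need not be uniformly integrable, but their minimum is. Choose $i,j\in I$ with $c(\{i,j\})=c$. Conditional independence and (A.1) give

$$\mathrm E^*\big[\{\min(D_i,D_j)/D_c\}^2\big]\le\mathrm E^*(D_iD_j/D_c^2)=1.$$

The integrand in (A.6) is therefore bounded in $L^2(\Pr^*)$. By Step 2 and the Lipschitz property of $\Lambda_I$,

$$\Lambda^n_I(\boldsymbol x)=\mathrm E^*\Lambda_I\{(x_jr_j(\Theta\wedge1))_j\}+o(1).$$

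The integrand is a nondecreasing function of $\Theta$, bounded uniformly in $n$. The uniform convergence in Step 1 now gives (A.5). ∎

### A.2. Proofs of Theorem 4.1 and Corollary 4.1

*Necessity.* Suppose only that all bivariate margins of $C$ have attractors. Let $i,j,c$ be as in (C), and let $\Lambda^*$ be the limit of $\Lambda^n_{\{i,j\}}$. For $s\in(0,1)$ and $w,w'>0$, homogeneity gives

$$\int_0^\infty\Lambda_{\{i,j\}}(yw,w')\,y^{-1-s}dy=M_s\,w^s(w')^{1-s},$$

where $0<M_s<\infty$. At $(x_i,x_j)=(y,1)$, the integral in (A.5) is at most $\min(y,1)$ and tends to $\Lambda^*(y,1)$. Put $k_s=K_{ci}^sK_{cj}^{1-s}$. Dominated convergence yields

$$\frac1{k_s(N)}\int_0^Nk_s(y)\frac{dy}y=\int_0^1r_i^s\,r_j^{1-s}\,du\ \longrightarrow\ \frac1{M_s}\int_0^\infty\Lambda^*(y,1)\,y^{-1-s}dy.$$

Here $N=L_c(n)$ runs through all large real numbers.

If $\Lambda^*\not\equiv0$, the limit is positive and finite, so each $k_s$ is regularly varying by (F1). The same then holds for $K_{ci}=k_{2/3}^2/k_{1/3}$ and $K_{cj}=k_{1/3}^2/k_{2/3}$.

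If $\Lambda^*\equiv0$, then $\int_0^1\sqrt{r_ir_j}\,du\to0$. The integrand is nondecreasing, so it tends to zero at every $u<1$. This says that $K_{ci}K_{cj}$ is rapidly varying. Hence (C) holds.

*Sufficiency.* Assume (C), and let $I$ and $c$ be as in Proposition A.1. We claim that

$$\Lambda_I^n(\boldsymbol x)\to\int_0^1\Lambda_I\{(x_ju^{1/\rho_{cj}})_j\}\frac{du}u.\tag{A.7}$$

If $\Lambda_I\equiv0$, this is immediate from (A.5). Otherwise (C) applies to every pair in $I$, and there are two cases.

First suppose that $K_{c'i}K_{c'j}$ is rapidly varying for some pair $i,j\in I$, where $c'=c(\{i,j\})$. Apply (A.5) to this pair. The bound $\Lambda_{\{i,j\}}(w,w')\le\sqrt{ww'}$ gives $\Lambda^n_{\{i,j\}}\to0$, and so $\Lambda^n_I\to0$. Rapid variation also gives $(\log L_i+\log L_j)/\log L_{c'}\to\infty$. Thus $\rho_{c'i}\rho_{c'j}=0$, hence $\rho_{ci}\rho_{cj}=0$, and the right side of (A.7) vanishes too.

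In the remaining case, every $K_{cj}$ with $j\in I$ is regularly varying. Indeed, either $v(j)=c$, or $j$ belongs to a pair in $I$ whose lowest common ancestor is $c$. The index is $\lim\log L_j/\log L_c=1/\rho_{cj}$. Dominated convergence in (A.5) gives (A.7).

Lemmas A.1–A.3 and (A.7) cover every $I$, so $C$ has an attractor.

*The formula.* Expand each term of (4.1) by inclusion–exclusion, as in (2.1). The first two terms produce exactly the limits in Lemmas A.2 and A.3. The third contributes only to sets $I$ as in Proposition A.1, and its contribution is

$$\sum_{a\in\mathcal D_3,\ a\preceq c}(1-\rho_a)\int_0^1\Lambda_I\{(x_ju^{1/\rho_{aj}})_j\}\frac{du}u.$$

Since $\rho_{aj}=\rho_{ac}\rho_{cj}$, each integral is $\rho_{ac}$ times the limit in (A.7). The sum $\sum_a(1-\rho_a)\rho_{ac}$ telescopes to one, because $\rho_a=0$ at the first node of $\mathcal D_3$ on the branch. All other sets $I$ have limit zero by Lemma A.1. This proves (4.1).

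The proof of necessity used only bivariate margins, and (C) is void if $\mathcal D_3=\emptyset$. Corollary 4.1 follows. ∎

### A.3. Proof of Theorem 4.2

We start with two univariate lemmas, in which the index $j$ is dropped. Assumption 4.2 is in force.

**Lemma A.4.** *The weight $p$ is bounded as $n\to\infty$, and $n\Pr(yA>z)-py\to0$ uniformly for $y$ in bounded subsets of $(0,\infty)$. If $H$ is an event determined by $\boldsymbol Q$ on which $B$ is bounded, then for $x>0$,*

$$n\Pr(xZ>z,\ H)=xp\,\mathrm E(B;H)+o(1).\tag{A.8}$$

*This quantity is negligible if $H=H_\delta$ and $\Pr(H_\delta)\to0$ as $\delta\downarrow0$. The same statements hold with the two factors interchanged.*

*Proof.* If $A$ has a finite moment of order greater than one, Markov's inequality and $\Pr(Z>\cdot)\in\mathcal R_{-1}$ give $n\Pr(yA>z)\to0$ for every $y$. The first claim follows in this case.

Otherwise $\Pr(yA>z)/\Pr(A>z)\to y$ uniformly on bounded sets. Fatou's lemma gives $\liminf\Pr(Z>z)/\Pr(A>z)\ge\mathrm EB$. So $n\Pr(A>z)$ is bounded, and it tends to zero if $\mathrm EB=\infty$. The first claim follows again.

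Conditioning on $\boldsymbol Q$ gives (A.8). Negligibility holds because either $p=0$ or $B$ is integrable. ∎

For $x>0$, define

$$h_x(u)=\min\big[\delta,\Pr\{xa(u)B>z\}\big]\quad\text{for }0<u\le\delta,$$

and $h_x(u)=0$ for $\delta<u\le\infty$. This function is nonincreasing, and $f^\delta=nh_1$. Since $b$ is nonincreasing, $h_x(u)=\Pr\{xa(u)B>z,\ Q\le\delta\}$ for $u\le\delta$. Therefore

$$\int_0^\infty h_x(u)\,du=\Pr(xZ>z,\ P\le\delta,\ Q\le\delta).\tag{A.9}$$

**Lemma A.5.** *For $x,w>0$, the quantity*

$$\Delta(w)=\int_0^\infty\big|nh_x(u/w)-wxf^\delta(u)\big|\,du$$

*is negligible. Moreover, for $n$ large enough, $\Delta(w)\le3wx$ for all $w$ and $\delta$.*

*Proof.* The bound follows from (A.9). If $B$ has a finite moment of order greater than one, apply (F3) to $B$ and to $B\mathbf 1(Q\le\delta)$. This gives

$$\limsup_{n\to\infty}\,n\int h_x\le x\,\mathrm E(B;Q\le\delta)/\mathrm EB,$$

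and likewise with $x=1$. So $\Delta(w)$ is negligible. The same argument applies if $A$ has such a moment.

Now let both survival functions be in $\mathcal R_{-1}$, so that $a(1/\cdot)\in\mathcal R_1$. For fixed $\delta$ and large $n$, the event $\{xZ>z,\ P>\delta,\ Q>\delta\}$ is empty. By (A.8) and (A.9),

$$n\int h_x=x\{1-p\,\mathrm E(B;Q>\delta)-q\,\mathrm E(A;P>\delta)\}+o(1).$$

The difference inside the absolute value in $\Delta(w)$ thus has integral $o(1)$. It remains to show that the integral of $\{wxf^\delta(u)-nh_x(u/w)\}_+$ is negligible. Put $k(u)=\Pr\{a(u)B>z\}$ and $M=\max(1,1/w,2wx)$. We cover $(0,\delta]$ by three regions.

*Where $u\le\delta/M$ and $k(u)\le\delta/M$.* As $\delta\downarrow0$, both $1/u$ and $z/a(u)$ tend to infinity, uniformly in $n$ and in $u$ in this region. Regular variation gives $\Pr\{xa(u/w)B>z\}/k(u)\to wx$ with the same uniformity. For small $\delta$, the choice of $M$ makes the truncations in $h_x(u/w)$ and $f^\delta(u)$ inactive. Since $\int f^\delta\le1+o(1)$, this region contributes a negligible amount.

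*Where $u>\delta/M$.* The integral of $f^\delta$ is at most $n\Pr(Z>z,\ \delta/M<P\le\delta)$. This is negligible by Lemma A.4.

*Where $k(u)>\delta/M$.* Here $Q\le\delta/M$ implies $a(u)B>z$. Since $f^\delta\le n\delta$, its integral over this region is at most

$$2Mn\Pr\{Z>z,\ \delta/(2M)<Q\le\delta/M\},$$

which is also negligible by Lemma A.4. ∎

*Proof of Theorem 4.2.* All indices range over $I$. Let $\mathcal E=\{x_jZ_j>z_j\text{ for all }j\}$, and define

$$H_1=\{\min_jQ_j>\delta\},\qquad H_2=\{\min_jP_j>\delta\},\qquad H_3=\{\max_j\max(P_j,Q_j)\le\delta\}.$$

For large $n$, these events are disjoint on $\mathcal E$. Outside their union, there are $i,j$ with $Q_i>\delta\ge Q_j$ or $P_i>\delta\ge P_j$. Lemma A.4, applied to coordinate $i$, shows that this part of $n\Pr(\mathcal E)$ is negligible.

Uniform convergence on bounded sets and homogeneity provide $\eta(\delta)\to0$ such that

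$$\Big|\Pr(P_j\le u_j\text{ for all }j)-\mathrm E\big(\min_ju_jW_j\big)\Big|\le\eta(\delta)\sum_ju_j\qquad\text{for }0\le u_j\le\delta,\tag{A.10}$$

and likewise for $\boldsymbol Q$ and $\boldsymbol W'$.

*The events $H_1$ and $H_2$.* Condition on $\boldsymbol Q$ within $H_1$. Up to a null set, $\mathcal E$ is then $\{P_j\le u_j\text{ for all }j\}$, where $nu_j=x_jp_jB_j+o(1)$ uniformly, by Lemma A.4. Hence

$$n\Pr(\mathcal E\cap H_1)=\mathrm E\big(\min_jx_jp_jB_jW_j;\,H_1\big)+o(1).$$

Removing $H_1$ from the expectation makes a negligible change, since $p_j$ is bounded and vanishes unless $B_j$ is integrable. This gives the first term of (4.2). By symmetry, $H_2$ gives the second.

*The event $H_3$.* We replace the two factors by their limits one at a time, as in Lindeberg's method. Let $h_j$ denote the function $h_{x_j}$ of coordinate $j$. By (A.9), $n\int h_j\le x_j+o(1)$. Given $\boldsymbol P$, the event $\mathcal E\cap H_3$ agrees almost surely with $\{Q_j\le h_j(P_j)\text{ for all }j\}$. By (A.10) for $\boldsymbol Q$, the probability $\Pr(\mathcal E\cap H_3)$ is within $\eta(\delta)\sum_j\int h_j$ of

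$$\mathrm E\big\{\min_jW_j'h_j(P_j)\big\}=\int_0^\infty\Pr\{W_j'h_j(P_j)>y\text{ for all }j\}\,dy.$$

Given $y$ and $\boldsymbol W'$, the last event agrees almost surely with $\{P_j\le u_j\text{ for all }j\}$, where $u_j\le\delta$ is the length of the interval $\{u:W_j'h_j(u)>y\}$. These lengths satisfy $\mathrm E\int_0^\infty u_j\,dy=\int h_j$ and

$$\min_ju_jW_j=\int_0^\infty\mathbf 1\{W_j'h_j(u/W_j)>y\text{ for all }j\}\,du.$$

Apply (A.10) for $\boldsymbol P$, and integrate over $y$ and $\boldsymbol W'$. This shows that $n\Pr(\mathcal E\cap H_3)$ is within $2\eta(\delta)\,n\sum_j\int h_j$ of

$$\int_0^\infty\mathrm E\big\{\min_jW_j'\,nh_j(u/W_j)\big\}\,du.$$

That error is negligible. The last integral differs from the third term of (4.2) by at most $\sum_j\mathrm E\Delta_j(W_j)$, where $\Delta_j(0)=0$. This sum is negligible by Lemma A.5 and the reverse Fatou lemma. ∎

### A.4. Proofs of Corollary 4.2 and Proposition 4.1

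*Proof of Corollary 4.2.* Here $p_j=q_j=0$. For fixed $\delta$, (A.8) and (A.9) give

$$\int_0^1|f_j-f_j^\delta|=n\Pr\{Z_j>z_j,\ \max(P_j,Q_j)>\delta\}\to0.$$

So (4.3) follows from Theorem 4.2.

If $\min_{j\in I}W_j$ or $\min_{j\in I}W_j'$ vanishes almost surely, then $T_I^n\to0$. Consider any other $I$, relabeled as $\{1,\dots,k\}$; the case $k=1$ is trivial. Put $\xi_j=W_jW_j'f_j(U)$, where $U$ is an independent uniform variable. Define measures on the unit simplex by

$$\mu_n(\cdot)=\mathrm E\big(\|\boldsymbol\xi\|_1;\ \boldsymbol\xi/\|\boldsymbol\xi\|_1\in\cdot\big).$$

Their masses are bounded, so they are weakly relatively compact.

Consider the functions $\min_jx_jw_j$, indexed by $\boldsymbol x$, and the functions $\prod_jw_j^{s_j}$, indexed by positive $\boldsymbol s$ with sum one. All are continuous and vanish on the boundary of the simplex. The integrals of the second family determine a finite measure on the interior, by uniqueness of Laplace transforms in the coordinates $\log(w_j/w_k)$. The integrals of the first family do so too, because

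$$\prod_{j\le k}w_j^{s_j}=\Big(\prod_{j\le k}s_j\Big)\int_{(0,\infty)^{k-1}}\min(x_1w_1,\dots,x_{k-1}w_{k-1},w_k)\prod_{j<k}x_j^{-1-s_j}\,d\boldsymbol x.$$

For either family, the $\mu_n$-integrals therefore converge if and only if all limit points of $\mu_n$ agree on the interior. By (4.3), $T^n_I$ thus converges if and only if

$$\mathrm E\Big(\prod_j\xi_j^{s_j}\Big)=\mathrm E\Big(\prod_jW_j^{s_j}\Big)\,\mathrm E\Big\{\prod_j(W_j')^{s_j}\Big\}\int_0^1\prod_jf_j(u)^{s_j}du$$

converges for all $\boldsymbol s$. The first two factors are finite positive constants, which proves the criterion. ∎

*Proof of Proposition 4.1.* Write $\ell(\boldsymbol x)=\int_0^1\max_jx_j\omega_j(y)\,dy$, with $\omega_j\ge0$ and $\int_0^1\omega_j=1$. Approximate $\boldsymbol\omega$ in $L^1$ by smooth positive functions $\boldsymbol\omega^k$, $k\ge1$, equal to $(1,\dots,1)$ near both endpoints. Choose $\tau_k\ge1$ with $|(\log\omega_j^k)'|\le\tau_k/(k+1)$ for all $j$.

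Build $\boldsymbol w$ on $[0,\infty)$ by concatenating $N_k$ copies of $\boldsymbol\omega^k(\cdot/\tau_k)$, for $k=1,2,\dots$ in turn, where $N_k\tau_k\ge k\tau_{k+1}$. Then $|(\log w_j)'|\le1/2$ and $(\log w_j)'\to0$. The ratio of the length of a copy to the total length preceding it tends to zero. Hence

$$\frac1N\int_0^N\max_jx_jw_j(t)\,dt\to\ell(\boldsymbol x),\qquad\frac1N\int_0^Nw_j(t)\,dt\to1.\tag{A.11}$$

Let $P$ and $Q$ be independent uniform variables, and put $A_j=w_j(-\log P)/P$ and $B_j=1/Q$. Both vectors are comonotone, with marginal survival functions in $\mathcal R_{-1}$ and infinite means. We may take $W_j=W_j'=1$. With $N=\log n$ and $z_j=nN$,

$$e^{-t}f_j(e^{-t})=\min\{ne^{-t},\,w_j(t)/N\}.$$

Fix $\eta\in(0,1)$. Since $\log w_j(t)=o(t)$, the minimum equals $w_j(t)/N$ on $[0,(1-\eta)N]$ for large $n$. Its integral beyond $(1+\eta)N$ tends to zero. By (A.11), the integral of $w_j/N$ between these two points tends to $2\eta$. The minimum is therefore within $o(1)$ of $w_j(t)\mathbf 1(t\le N)/N$ in $L^1$. In particular $\int f_j\to1$, so this choice of $z_j$ is admissible. By (4.3) and inclusion–exclusion,

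$$n\Pr(x_jZ_j>z_j\text{ for some }j)=\frac1N\int_0^N\max_jx_jw_j(t)\,dt+o(1),\tag{A.12}$$

which tends to $\ell(\boldsymbol x)$.

For the second claim, approximate one stdf for even $k$ and a different one for odd $k$. Require also that $N_k\tau_k$ be at least $k$ times the total preceding length. The second limit in (A.11) still holds, and so does (A.12). The right side of (A.12) now has both stdfs as limit points, so $\boldsymbol Z$ is in no maximum domain of attraction. ∎
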